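\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,enumitem}
\usepackage[parfill]{parskip}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\ATE}{\mathrm{ATE}}
\newcommand{\AMSE}{\mathrm{AMSE}}
\newcommand{\cv}[2]{\langle #1,#2\rangle}
\newcommand{\head}[1]{\noindent\textit{\textbf{#1}}.}

\title{\bf ARMA-Design Revisited: Short Proofs for the Asymptotic MSE and the Optimal Treatment Allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sun, Kong, Zhu and Shi (2024) analyze A/B tests whose outcomes follow a controlled vector ARMA model. Their central theorem gives the asymptotic mean squared error of a Yule--Walker estimator of a small average treatment effect, under any design that does not look at the outcomes. From it they deduce the structure of an optimal design.

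We prove the error formula in about a page, for all dimensions, model orders and designs at once. The proof uses one exact change of variables, the ergodic theorem and elementary moment bounds. We then construct a design with their five optimality properties by deleting cycles from a walk, without Markov decision theory. This design is optimal among all observation-agnostic designs in the intercept-free model. When an intercept is fitted, we show that the unrestricted optimality claim is false, and we give the correct optimum.
\end{abstract}

\section{Introduction}

\head{Background} In a time series experiment, one system is switched between a treatment and a control. Treatments affect later outcomes, and the noise is serially correlated, so the precision of the estimated average treatment effect (ATE) depends on the switching schedule. \citet{sun2024}, henceforth SKZS, quantify this dependence in a controlled (V)ARMA model. Their Theorem 2, whose scalar case is their Theorem 1, gives the asymptotic mean squared error (MSE) for small signals. Their Theorem 3 states that the MSE is minimized by a balanced, deterministic, stationary design with finite memory.

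\head{Challenges} The original argument meets three difficulties.
\begin{enumerate}[leftmargin=*]
\item \textbf{Nonlinearity}. The estimator involves the inverse of an estimated matrix. SKZS linearize it using matrix differentials, vectorization and Kronecker products.
\item \textbf{Design-dependent moments}. The matrix of the estimating equations changes with the design. SKZS compute cross moments and block inverses for three designs in each of four model classes (their Appendices C and D), and treat general designs by analogy.
\item \textbf{History dependence}. A design may use all past treatments. SKZS reduce to finite memory by citing the theory of average-reward Markov decision processes (MDPs).
\end{enumerate}

\head{Contributions}
\begin{enumerate}[leftmargin=*]
\item We remove the first two difficulties together (Theorem \ref{thm:mse}). We subtract from each lagged observation the steady-state response to the \emph{current} treatment. The ATE error can then be read off exactly from one linear system, and the matrix of that system tends to a block diagonal limit. Nothing is differentiated, no cross moment is evaluated, and there are no cases.
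\item We replace the MDP theory by the fact that a long walk in a finite graph consists almost entirely of simple cycles (Theorem \ref{thm:design}).
\item We show that one part of the optimality claim cannot be proved. With a fitted intercept, an unbalanced design can beat every design having the five properties of SKZS by an arbitrarily large factor (Proposition \ref{prop:counter}). The true optimum uses at most two periodic patterns (Proposition \ref{prop:two}).
\end{enumerate}
No result of SKZS is used in our proofs.

\head{Outline} Section \ref{sec:related} reviews earlier work. Section \ref{sec:model} states the MSE formula and compares its hypotheses with the original ones. Section \ref{sec:design} treats optimal designs, and Section \ref{sec:discussion} concludes. The two theorems are proved in Appendix \ref{app:main}. Appendix \ref{app:rest} contains the supplementary arguments, on which the theorems do not depend.

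\section{Related Literature}\label{sec:related}

We draw on three lines of work.

\head{Experimental Designs} The model, the estimator, the small signal regime and the MSE formula are due to SKZS. So are the ideas that a small signal decouples the treatment from the lagged observations, and that the last $q$ treatments form a state. Theirs is the only earlier proof we know. \citet{wu2026} quote their finite-memory result, and show that for doubly robust estimators in general environments an optimal design may need the whole history. \citet{guo2026} optimize Markov and periodic designs in a finite impulse response model with independent errors.

\head{Long-Run Multipliers} Rewriting a dynamic regression so that its long-run response appears as a coefficient is a classical econometric device \citep{bewley1979,wickens1988}. Our change of variables is a version of it, centered at the true parameter. The estimates that follow it are standard for instrumental variables.

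\head{Cycles and Correlated Errors} \citet{kiefer1984} study optimal treatment sequences under serial correlation. The description of finite-memory inputs through cycles of a de Bruijn graph is established in system identification \citep{valenzuela2015}, and \citet{karp1978} shows how to compute a cycle of minimum mean cost. Passing from signs to products of neighboring signs is the usual change of variables for the Ising chain. We claim no novelty for these tools.

\section{The Controlled VARMA Model and the Asymptotic MSE}\label{sec:model}

\subsection{Model, ATE, and Designs}

\head{Model} The observations $Y_t\in\mathbb{R}^d$ and treatments $U_t\in\{-1,1\}$ satisfy
\begin{equation}\label{eq:model}
Y_t=\mu+\sum_{j=1}^pA_jY_{t-j}+bU_t+Z_t,\qquad Z_t=\sum_{j=0}^qM_j\epsilon_{t-j},
\end{equation}
where $M_0=I$ and the $\epsilon_t$ are i.i.d.\ with mean zero and finite covariance $\Sigma$. Put $A=\sum_jA_j$ and $e=(1,0,\ldots,0)^\top$.

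\begin{assumption}[No unit root]\label{as:root}
$\det(I-\sum_jA_jy^j)\ne0$ for all complex $y$ with $|y|\le1$.
\end{assumption}

Thus $(I-\sum_jA_jy^j)^{-1}=\sum_{k\ge0}\Psi_ky^k$, where the $\Psi_k$ decay geometrically and sum to $(I-A)^{-1}$. We set $U_t=-1$ for $t\le0$ and work with the causal solution
\begin{equation}\label{eq:solution}
Y_t=\nu+N_t+\sum_{k\ge0}\Psi_kb\,U_{t-k},\qquad \nu=(I-A)^{-1}\mu,\qquad N_t=\sum_{k\ge0}\Psi_kZ_{t-k}.
\end{equation}
The process $N$ is centered, stationary and ergodic, with summable autocovariances. It depends neither on $b$ nor on the treatments. Other initial conditions are covered at the end of Appendix \ref{app:mse}.

\head{ATE} The ATE is the difference between the long-run means of $e^\top Y_t$ under $U\equiv1$ and under $U\equiv-1$. By \eqref{eq:solution},
\[
\ATE=2e^\top m,\qquad m=(I-A)^{-1}b.
\]

\head{Designs} All designs $\pi$ are \emph{observation-agnostic}: each treatment is drawn using only earlier treatments, so the sequence $U$ is independent of the sequence $\epsilon$. A design may depend on the horizon $T$. A bar denotes an average over $t=1,\ldots,T$.

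\subsection{Estimation of the ATE}

The Yule--Walker estimators $\widehat\mu,\widehat A_j,\widehat b$ make the residuals
\[
\widehat Z_t=Y_t-\widehat\mu-\sum_{j=1}^p\widehat A_jY_{t-j}-\widehat bU_t,\qquad 1\le t\le T,
\]
orthogonal in the sample to $1$, $U_t$ and $Y_{t-q-1},\ldots,Y_{t-q-p}$. With $\widehat A=\sum_j\widehat A_j$, set
\[
\widehat\ATE=2e^\top(I-\widehat A)^{-1}\widehat b,
\]
and assign any value when this is undefined. In the \emph{intercept-free model}, which SKZS use in their Appendices C and D, $\mu=\widehat\mu=0$ and the instrument $1$ is omitted.

\begin{assumption}[Identification]\label{as:rank}
The block matrix $G=\big[\E(N_{t-i}N_{t-q-j}^\top)\big]_{i,j=1}^p$ is invertible.
\end{assumption}

\begin{assumption}[Limiting allocation]\label{as:share}
$\overline U\to\xi$ in probability, for a constant $\xi\in(-1,1)$.
\end{assumption}

A ratio estimator need not have a finite second moment. We therefore use the usual truncated definition of the asymptotic MSE,
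\begin{equation}\label{eq:amse}
\AMSE(\pi)=\lim_{K\to\infty}\liminf_{T\to\infty}\E\min\big\{K,\;T(\widehat\ATE-\ATE)^2\big\}.
\end{equation}

\subsection{Small Signal Asymptotics}

Write $w^\top=e^\top(I-A)^{-1}$. The following result is Theorems 1 and 2 of SKZS.

\begin{thm}\label{thm:mse}
Suppose Assumptions \ref{as:root}--\ref{as:share} hold. Let $T\to\infty$ and $b\to0$ at any relative rate, the other parameters being fixed. Then
\begin{equation}\label{eq:linear}
\sqrt T(\widehat\ATE-\ATE)=L_T+o_p(1),\qquad L_T=\frac{2}{(1-\xi^2)\sqrt T}\sum_{t=1}^T(U_t-\xi)\,w^\top Z_t,
\end{equation}
and
\begin{equation}\label{eq:mse}
\AMSE(\pi)=\liminf_{T\to\infty}\frac{4}{(1-\xi^2)^2T}\;w^\top\Var\Big[\sum_{t=1}^T(U_t-\xi)Z_t\Big]w.
\end{equation}
The same holds with $\limsup$ in both \eqref{eq:amse} and \eqref{eq:mse}. In the intercept-free model, these conclusions hold for every design, without Assumption \ref{as:share} and with $\xi$ replaced by $0$.
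\end{thm}

The proof is in Appendix \ref{app:mse}. Our statement spells out four conventions on which the original proof also relies.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item SKZS compute the MSE as the second moment of the leading term, discarding the $o_p(1)$ remainder. Definition \eqref{eq:amse} makes this rigorous.
\item The matrix $G$ is the small signal limit of the matrix $\xi_B$ that they invert.
\item They define $\xi$ as $\lim_t\E U_t$ and then use it as the limit of $\overline U$. The two agree when the former exists and Assumption \ref{as:share} holds. Without that assumption the formula can fail.
\item They write the small signal condition as $\ATE\to0$, which for $d=1$ is equivalent to $b\to0$. For $d>1$ their proof discards terms of order $|b|$, and the formula can fail if only the ATE is small.
\end{enumerate}
Appendix \ref{app:examples} gives the examples for (iii) and (iv).

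To make \eqref{eq:mse} explicit, define
\begin{gather*}
c_k=\Cov(w^\top Z_t,w^\top Z_{t-k})=\sum_{j=k}^qw^\top M_j\Sigma M_{j-k}^\top w,\qquad f=c_0+2\sum_{k=1}^qc_k,\\
Q_T(\pi)=\frac1T\sum_{t=q+1}^T\E\Big[c_0+2\sum_{k=1}^qc_kU_tU_{t-k}\Big].
\end{gather*}
Here $f\ge0$, since it is the long-run variance of $w^\top Z_t$. Expanding the variance in \eqref{eq:mse}, using the independence of $U$ and $Z$ and $\E\overline U\to\xi$, gives the following.

\begin{cor}\label{cor:Q}
Under the conditions of Theorem \ref{thm:mse},
\[
\AMSE(\pi)=\frac{4\,\big(\liminf_TQ_T(\pi)-f\xi^2\big)}{(1-\xi^2)^2}.
\]
In the intercept-free model, $\AMSE(\pi)=4\liminf_TQ_T(\pi)$ for every design.
\end{cor}

Fair independent assignments give $4c_0$. Alternation at every step gives $4\{c_0+2\sum_{k\ge1}(-1)^kc_k\}$. Alternation every $\tau$ steps, with $\tau\to\infty$ and $\tau=o(T)$, gives $4f$. These are the three formulas behind the efficiency indicators of SKZS. For $q=0$ we get $4c_0/(1-\xi^2)$; the denominator in their Corollary 1 has one factor $1-\xi^2$ too many.

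\subsection{Extensions}\label{sec:ext}

The same proof covers two variants, as checked in Appendix \ref{app:ext}.

\head{Rare Switching} If $T^{-1}\sum_{t=1}^T\mathbb{P}(U_t\ne U_{t-1})\to0$, then Theorem \ref{thm:mse} also holds for fixed $b$.

\head{Exogenous Variables} SKZS allow a term $CE_t$ in \eqref{eq:model}, but omit it from their proof. Let $E_t$ be bounded and nonrandom, and estimate $C$ by adding $E_t$ to the regressors and the instruments. Some separation of $E$ from $U$ is needed, since $b$ is not identified when $E_t=U_t$. Suppose that the sample covariance of $U$ with each fixed lag $k\ge0$ of $E$ tends to zero in probability. In place of Assumption \ref{as:rank}, suppose that at $b=0$ the sample covariance of $(Y_{t-1},\ldots,Y_{t-p},E_t)$ with $(Y_{t-q-1},\ldots,Y_{t-q-p},E_t)$ converges in probability to a constant invertible matrix. Then \eqref{eq:linear} and \eqref{eq:mse} are unchanged.

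\section{Optimal Allocation Strategies}\label{sec:design}

For $q=0$, Corollary \ref{cor:Q} shows that every design with $\overline U\to0$ is optimal. In this section $q\ge1$, Assumptions \ref{as:root} and \ref{as:rank} hold, and $b\to0$.

\subsection{A Minimum Mean Cycle Approach}

\begin{thm}\label{thm:design}
There are a number $\lambda$ and a design $\pi^*$ with the following properties.
\begin{enumerate}
\item \textbf{Balanced}: $\E U_t=0$ for all $t\ge1$.
\item \textbf{Deterministic}: no randomization is used after a fair coin toss for $U_1$.
\item \textbf{Stationary}: the same rule is applied at every $t>q$.
\item \textbf{$q$-dependent}: this rule uses only $U_{t-1},\ldots,U_{t-q}$.
\item \textbf{Optimal}: $\lim_TQ_T(\pi^*)=\lambda\le\liminf_TQ_T(\pi)$ for every design $\pi$.
\end{enumerate}
In the intercept-free model, $\AMSE(\pi^*)=4\lambda$ is the minimum over all designs. With a fitted intercept, $4\lambda$ is the minimum over designs with $\overline U\to0$ in probability. It is attained by $\pi^*$ if $\pi^*$ is such a design, and in any case by $\pi^*$ with all signs reversed after time $T/2$.
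\end{thm}

The proof is in Appendix \ref{app:design}. These are the five properties in Theorem 3 of SKZS, whose objective equals $(\lim_TQ_T-c_0)/2$. As in their alternating designs, the start is random. This is unavoidable, because a nonrandom sequence of signs cannot have $\E U_t\to0$.

\subsection{Unbalanced Designs}

With a fitted intercept, SKZS also claim optimality against unbalanced designs. That claim is false.

\begin{prop}\label{prop:counter}
Let $d=p=1$, $q=2$, $A_1=a\in[0,1)$ and $\Sigma=(1-a)^2$. Let $Z_t=\epsilon_t+\epsilon_{t-1}+s\epsilon_{t-2}$ with $0<s<1$, and fit an intercept. Every design with property 5 has $\AMSE=4s^2$. The design repeating $(1,1,-1)$ from a uniformly random phase has $\AMSE=\frac92(1-s)^2$.
\end{prop}

For $s=2/3$ the two values are $16/9$ and $1/2$, and their ratio diverges as $s\to1$. The formula in Theorem 1 of SKZS gives the same values, so the failure is not caused by our conventions. Their argument multiplies the whole treatment sequence by a random sign and asserts that its covariances are unchanged. That operation preserves $\E(U_tU_{t-k})$, and therefore adds $\xi^2$ to each covariance in the limit.

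To describe the true optimum, consider the graph whose vertices are the sign words of length $q$. Each word $(u_{t-q},\ldots,u_t)$ is an edge from its prefix to its suffix, with label $(u_t,\;c_0+2\sum_{k\ge1}c_ku_tu_{t-k})$. Let $P\subset\mathbb{R}^2$ be the convex hull of the average labels of the simple cycles. The two constant loops give $(\pm1,f)\in P$, so $\ell(\xi)=\min\{Q:(\xi,Q)\in P\}$ is defined on $[-1,1]$.

\begin{prop}\label{prop:two}
With a fitted intercept, the least AMSE among designs satisfying Assumption \ref{as:share} is
\[
\min_{-1<\xi<1}\frac{4\{\ell(\xi)-f\xi^2\}}{(1-\xi^2)^2}.
\]
It is attained by following one periodic pattern for a fixed fraction of the experiment and a second for the rest. Both periods are at most $2^q$.
\end{prop}

Both propositions are proved in Appendix \ref{app:props}.

\section{Discussion}\label{sec:discussion}

The proof isolates the role of the small signal. It is used only to make the lagged treatment response close to the steady-state response to the current treatment. Rare switching has the same effect, which explains why long switchbacks need no small signal condition. On the design side, a fitted intercept replaces $U_t$ by $U_t-\xi$. This centered sequence can cancel correlated noise that no sequence of signs can cancel, so the allocation ratio should be optimized together with the switching pattern.

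\appendix

\section{Proofs of Theorems \ref{thm:mse} and \ref{thm:design}}\label{app:main}

\subsection{Proof of Theorem \ref{thm:mse}}\label{app:mse}

Write $\cv{V}{W}=T^{-1}\sum_{t=1}^TV_t(W_t-\overline W)^\top$ for the sample covariance.

\textbf{Step 1: An exact linear system.} Define the stacked vectors
\[
X_t=(Y_{t-j}-mU_t)_{j=1}^p,\qquad W_t=(Y_{t-q-j}-mU_t)_{j=1}^p,
\]
and the new unknowns
\[
D=(\widehat A_1-A_1,\ldots,\widehat A_p-A_p),\qquad g=\widehat b-(I-\widehat A)m=\widehat b-b+(\widehat A-A)m.
\]
The first expression for $g$ gives
\begin{equation}\label{eq:exact}
\widehat\ATE-\ATE=2e^\top(I-\widehat A)^{-1}g.
\end{equation}
The second, with \eqref{eq:model}, gives $\widehat Z_t=Z_t-(\widehat\mu-\mu)-gU_t-DX_t$. The estimating equations say that $\widehat Z_t$ is orthogonal to $1$, $U_t$ and $W_t$. The first of these determines $\widehat\mu$, and the others become
\begin{equation}\label{eq:system}
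(g,\;D)\begin{pmatrix}\cv UU&\cv UW\\ \cv XU&\cv XW\end{pmatrix}=\big(\cv ZU,\;\cv ZW\big).
\end{equation}

\textbf{Step 2: The matrix tends to $\mathrm{diag}(1-\xi^2,G)$ in probability.} By \eqref{eq:solution} and $m=\sum_k\Psi_kb$,
\begin{equation}\label{eq:r}
Y_{t-j}-mU_t=\nu+N_{t-j}+r_{t,j},\qquad r_{t,j}=\sum_{k\ge0}\Psi_kb\,(U_{t-j-k}-U_t).
\end{equation}
The constant $\nu$ does not affect sample covariances. The terms $r_{t,j}$ are uniformly $O(|b|)$, so by Cauchy--Schwarz they change them by $o_p(1)$. Hence $\cv XW\to G$ by the ergodic theorem for $N$. Since $N$ is centered and independent of $U$,
\[
\E\Big|\frac1T\sum_{t=1}^T(U_t-\overline U)N_{t-j}\Big|^2\le\frac4T\sum_{h\in\mathbb{Z}}|\E N_0^\top N_h|\to0,
\]
so both off-diagonal blocks tend to zero. Finally, $\cv UU=1-\overline U^2\to1-\xi^2$.

\textbf{Step 3: The right side is $O_p(T^{-1/2})$.} Let $V_t=(1,U_t,W_t^\top)$. Both $V_t$ and the products $Z_sV_s$ with $s<t-q$ are functions of $U$ and of the noise before time $t-q$, and $Z_t$ is independent of these. The products $Z_tV_t$ therefore have mean zero and bounded second moments, and are uncorrelated at lags above $q$. So their average is $O_p(T^{-1/2})$. As $\overline W=O_p(1)$, it follows that
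\[
\cv ZU,\ \cv ZW=O_p(T^{-1/2}),\qquad \cv ZU=\frac1T\sum_{t=1}^T(U_t-\xi)Z_t+o_p(T^{-1/2}).
\]

By Steps 2 and 3, the system \eqref{eq:system} has a unique solution with probability tending to one, and
\[
D=O_p(T^{-1/2}),\qquad g=\frac{\cv ZU}{1-\xi^2}+o_p(T^{-1/2}).
\]
In particular $e^\top(I-\widehat A)^{-1}\to w^\top$ in probability, and \eqref{eq:exact} yields \eqref{eq:linear}.

\textbf{Step 4: Second moments.} The expression under the $\liminf$ in \eqref{eq:mse} is $\E L_T^2$. The function $x\mapsto\min(K,x^2)$ is bounded and Lipschitz, so \eqref{eq:linear} lets us replace $T(\widehat\ATE-\ATE)^2$ by $L_T^2$ in \eqref{eq:amse}. For both $\liminf$ and $\limsup$, it remains to show that $\sup_T\E(L_T^2-K)_+\to0$ as $K\to\infty$.

We have $L_T=T^{-1/2}\sum_{s=1-q}^Ta_s^\top\epsilon_s$, where the $a_s$ are uniformly bounded functions of $U$. Fix $\delta>0$. Split each $\epsilon_s$ into a centered truncation and a remainder, and write $L_T=L'+L''$ accordingly. Given $U$, both are sums of independent centered terms. A high enough truncation level thus gives $\E L''^2\le\delta$ and $\E L'^4\le C_\delta$ for all $T$. Since $2x-K\le x^2/K$,
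\[
\E(L_T^2-K)_+\le\E(2L'^2-K)_++2\E L''^2\le C_\delta/K+2\delta.
\]
Let $K\to\infty$ and then $\delta\to0$. This proves \eqref{eq:mse}.

In the intercept-free model, use uncentered sample moments throughout. Then $\nu=0$ and $\cv UU=1$, and the same steps apply with $\overline U$ and $\xi$ replaced by $0$. \qed

Starting \eqref{eq:model} from other initial values adds a geometrically decaying term to $Y_t$. This changes each sample moment in \eqref{eq:system} by $O_p(T^{-1})$. So does discarding the first $p+q$ periods, as SKZS do. Neither affects the conclusions.

\subsection{Proof of Theorem \ref{thm:design}}\label{app:design}

In a directed graph with $n$ vertices, a walk with at least $n$ edges repeats a vertex. The first repetition closes a simple cycle (possibly a loop), and deleting that cycle leaves a walk. By iteration,
\begin{equation}\label{eq:cycles}
\text{every walk splits into simple cycles and fewer than $n$ other edges.}
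\end{equation}

Put $S_t=U_tU_{t-1}$. The summand defining $Q_T$ is the expectation of
\[
c_0+2\sum_{k=1}^qc_k\,S_tS_{t-1}\cdots S_{t-k+1}.
\]
Regard this as the cost of the edge $(S_{t-q+1},\ldots,S_t)$, which leads from its prefix to its suffix in the graph of sign words of length $q-1$. For $q=1$ this graph has one vertex and two loops. Let $\lambda$ be the least average cost of a simple cycle. Each treatment sequence traces a walk of $T-q$ edges. By \eqref{eq:cycles} its cost is at least $\lambda T-O(1)$, uniformly over sequences. Taking expectations, $\liminf_TQ_T(\pi)\ge\lambda$ for every design.

Define $\pi^*$ by tossing a fair coin for $U_1$, taking $(S_2,\ldots,S_q)$ to be a fixed vertex of a minimizing cycle, and following that cycle forever. A simple cycle has exactly one edge leaving each of its vertices. So for $t>q$ we have $S_t=\phi(S_{t-q+1},\ldots,S_{t-1})$ for a fixed function $\phi$, which we set to $1$ off the cycle. Hence $U_t=U_{t-1}S_t$ is a fixed function of $U_{t-1},\ldots,U_{t-q}$. This gives properties 2--4. Property 1 holds because $U_t=U_1S_2\cdots S_t$ and the $S_t$ are nonrandom. Property 5 holds because $Q_T(\pi^*)\to\lambda$.

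Under $\pi^*$ the sequence $U$ is periodic. Reversing its signs after time $T/2$ therefore makes $\overline U=O(1/T)$, and it changes at most $q$ of the costs. All the statements about AMSE now follow from Corollary \ref{cor:Q}. \qed

\section{Supplementary Proofs and Examples}\label{app:rest}

\subsection{The Extensions in Section \ref{sec:ext}}\label{app:ext}

\textbf{Rare switching.} The proof of Theorem \ref{thm:mse} needs only that the $r_{t,j}$ are bounded and that $T^{-1}\sum_t|r_{t,j}|^2\to0$ in probability. Under rare switching, $T^{-1}\sum_t\E|U_{t-h}-U_t|\to0$ for each fixed $h$. Dominated convergence in \eqref{eq:r} gives $T^{-1}\sum_t\E|r_{t,j}|\to0$, which suffices because the $r_{t,j}$ are bounded.

\textbf{Exogenous variables.} Append $E_t$ to $X_t$ and $W_t$, and append $\widehat C-C$ to $D$. The solution \eqref{eq:solution} gains the bounded nonrandom term $\sum_k\Psi_kCE_{t-k}$. By dominated convergence, the sample covariance of $U$ with each lag of this term tends to zero. So Step 2 holds with the assumed invertible limit in place of $G$, and the other steps are unchanged.

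\subsection{Proofs of Propositions \ref{prop:counter} and \ref{prop:two}}\label{app:props}

\begin{proof}[Proof of Proposition \ref{prop:counter}]
All moving average weights of $N$ are nonnegative, and those at lags $0$ and $2$ are positive. Thus $G=\E N_0N_2>0$, and Assumption \ref{as:rank} holds. Since $w^2\Sigma=1$,
\[
Q_T(\pi)=\frac1T\sum_{t=1}^{T-2}\E(U_t+U_{t+1}+sU_{t+2})^2+O(1/T).
\]
The square equals $s^2$ if $U_{t+1}=-U_t$, and is at least $(2-s)^2>s^2$ otherwise. So $\lambda=s^2$, and a design with property 5 fails to alternate only $o(T)$ times in expectation. Such a design has $\overline U\to0$, and hence $\AMSE=4s^2$.

The period-three design has $\E U_t=\xi=1/3$. The sequence $v_t=U_t-1/3$ has mean square $8/9$, and any three consecutive terms sum to zero. Apart from boundary terms, the coefficient of $\epsilon_t$ in $\sum_iv_iZ_i$ is therefore $v_t+v_{t+1}+sv_{t+2}=-(1-s)v_{t+2}$. By \eqref{eq:mse},
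\[
\AMSE=\frac{4(1-s)^2(8/9)}{(8/9)^2}=\frac92(1-s)^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:two}]
By \eqref{eq:cycles} and convexity, $(\E\overline U,Q_T(\pi))$ lies within $O(1/T)$ of $P$. A design with limiting allocation $\xi$ thus has $\liminf_TQ_T\ge\ell(\xi)$. The boundary point $(\xi,\ell(\xi))$ of the polygon $P$ is a convex combination of the average labels of two simple cycles. Following these cycles for the corresponding fractions of time gives $\overline U\to\xi$ and $Q_T\to\ell(\xi)$. By Corollary \ref{cor:Q}, the least AMSE at allocation $\xi$ is $4h(\xi)/(1-\xi^2)^2$, where $h(\xi)=\ell(\xi)-f\xi^2$.

It remains to show that the minimum over $\xi$ is attained. The function $h$ is continuous, even and nonnegative on $[-1,1]$. Since $\ell$ is piecewise linear and $f\ge0$, it is concave on $[\xi_0,1]$ for some $\xi_0\in(0,1)$. If $h(\xi_0)=0$, then $\xi_0$ is a minimizer. Otherwise $h(\xi)\ge h(\xi_0)(1-\xi)/(1-\xi_0)$ on that interval. The ratio then diverges as $\xi\to\pm1$, and so has an interior minimum.
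\end{proof}

\subsection{Examples for Remarks (iii) and (iv)}\label{app:examples}

\textbf{Convergence of $\E U_t$ is not enough.} Take $d=1$, $q=0$ and $\Sigma>0$. Toss one fair coin, and according to its outcome draw i.i.d.\ treatments with mean $1/2$ or $-1/2$. Then $\E U_t=0$, and \eqref{eq:mse} with $\xi=0$ would give $4c_0$. Applying Theorem \ref{thm:mse} conditionally on the coin shows that the true value is $16c_0/3$.

\textbf{For $d>1$, a small ATE is not enough.} Take $d=2$, $p=1$, $q=0$, $\mu=0$, $A_1=0$ and $b=(0,1)^\top$, with standard Gaussian noise and fair independent treatments. Then $\ATE=0$, and \eqref{eq:mse} would give $4$. The first fitted equation is the least squares regression of $\epsilon_{t,1}$ on $1,U_t,Y_{t-1,1},Y_{t-1,2}$, whose second moment matrix is $\mathrm{diag}(1,1,1,2)$. By \eqref{eq:exact} and the central limit theorem for stationary ergodic martingale differences,
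\[
\sqrt T\,\widehat\ATE=2\sqrt T\,(\widehat b_1+\widehat A_{12})+o_p(1)
\]
is asymptotically normal with mean zero and variance $4(1+1/2)=6$.

\end{document}
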